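\documentclass[11pt,onecolumn,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\eps{{\varepsilon}}
\def\C{{\mathsf C}}
\def\cS{{\mathcal S}}
\def\cY{{\mathcal Y}}
\def\E{{\mathbb E}}
\def\bx{{\mathbf x}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Asymptotically Optimal Number of Count Queries under Truncated Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a curator who holds at most $N$ records and must answer $k$ adaptive count queries, each to a prescribed accuracy proportional to $N$. The largest feasible $k$ is known to be of order $N^2$. We find its leading constant, over all mechanisms, under $(\rho,\omega)$-truncated concentrated differential privacy with add/remove neighbors. We let $N\to\infty$ with $\rho$, $1/\rho$ and $\omega$ subpolynomial and with a failure probability that vanishes no faster than $e^{-N^{1/6}}$. The answer is $k=(1+o(1))2\rho N^2/\C$, where $\C$ is the value of a Fisher information game over divisions of the population into classes. We evaluate $\C$ explicitly for threshold queries, and show that the maximum error can be kept below a fraction less than $1/2$ of $N$ exactly when $\lim 2\rho N^2/k>1$. For threshold queries, every mechanism that sees only the true counts is strictly suboptimal. For $(\eps,\delta)$-differential privacy with subpolynomial $\eps$, $1/\eps$ and $\log(1/\delta)$, our answers are accurate with probability one. The constant is then exact if $3\log N\le\log(1/\delta)=o(\eps)$, and within a factor of four if $\eps+\log N=o(\log(1/\delta))$.
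\end{abstract}

\section{Introduction}
A census asks many questions about the same people, and a statistical agency that adopts differential privacy (DP) must share one privacy budget among all of the resulting counts \cite{topdown}. For a large city, the noise that this requires is negligible. For a small town, it can be comparable to the population itself. At some number of queries the town can no longer be described at all, and an agency would like to know what that number is.

With small communities in mind, Sadeghi, Asoodeh and Calmon \cite{sac} designed mechanisms for one count that return a non-negative integer within a fixed distance of the truth. They observed that such noise must depend on the true count near the boundary of its range, and they left open the case of many adaptive queries. In this paper we treat that case in the regime where the boundary matters most, namely when the permitted error is a constant fraction of the population size $N$.

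Exact optimality results are available for a single count \cite{grs,rv}. For $k$ counts, Bun, Ullman and Vadhan \cite{buv} used fingerprinting codes \cite{tardos} to show that about $\sqrt k$ records are necessary. Steinke and Ullman \cite{su} sharpened this to $\Omega(\sqrt{k\log(1/\delta)}/\eps)$ under $(\eps,\delta)$-DP, and mechanisms with matching maximum error were given in \cite{dk,gkm}. These results hold up to unspecified constant factors, and a constant factor decides whether a given town is above or below the limit.

Another line of work optimizes constants by shaping independent or additive noise. It includes the cactus and Schr\"odinger mechanisms \cite{cactus,schrodinger}, the second of which minimizes Fisher information, noise designed for R\'enyi DP \cite{gilani}, and the asymptotic optimality of Gaussian noise among additive mechanisms \cite{wbp}. Lebeda \cite{lebeda} nearly halves the noise on counts by centering the records. These works do not give a sharp converse for arbitrary mechanisms when the error is comparable to $N$.

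The closest sharp result comes from fingerprinting. Huang and Moulin \cite{hm} showed that the capacity of binary fingerprinting against $N$ colluders is asymptotic to $1/(2N^2)$ nats. In essence, this gives our converse in the case where only unanimous counts must be reported correctly. It does not give a private mechanism. Colluders protect a typical row of a random code, while a curator must protect every record of every dataset.

Our main result, Theorem~\ref{thm:main}, states that the largest number of count queries that can be answered to a fixed accuracy specification $\cS$ is
\begin{equation}\label{eq:main}
k^*=(1+o(1))\,\frac{2\rho N^2}{\C(\cS)} .
\end{equation}
Here privacy means $(\rho,\omega)$-truncated concentrated DP \cite{tcdp} under addition or removal of a record. The parameters $\rho$ and $\omega$ are fixed or vary subpolynomially, and the failure probability lies between $e^{-N^{1/6}}$ and $o(1)$. The constant $\C(\cS)$ is given by a variational formula in which neither $N$ nor $k$ appears. The mechanism handles adaptive queries, while the converse holds for queries known in advance.

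The converse follows the mutual information approach to fingerprinting \cite{moulin,hm}, applied to populations made of unequal classes. The main new ingredient is the matching mechanism. It sorts the records by the privacy they have lost so far, and answers through a channel that favors those who have lost most. Keeping an account for each record is an idea used in \cite{fz}. In our case the loss of a record depends on all the other records, so we estimate it by auditing a few random queries. The weights that balance the accounts are borrowed from Impagliazzo's hard-core lemma \cite{imp}.

The consequences can be summarized as follows, under the same assumptions. A maximum error below a fraction less than $1/2$ of the population becomes possible exactly when $N$ passes $\sqrt{k/(2\rho)}$. Empty categories can be told apart from categories with at least $bN$ members, for fixed $b\le0.84$, exactly when $bN$ passes $1.138\ldots\times\sqrt{k/(2\rho)}$. A mechanism that sees only the true counts needs at least $\frac\pi2\sqrt{k/(2\rho)}$ in both problems. For a general error bound we obtain a variational formula and explicit estimates, but no closed form. For $(\eps,\delta)$-DP, Theorem~\ref{thm:adp} gives accuracy with probability one, but its bounds meet only when $\eps\gg\log(1/\delta)$.

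Notation: We write $[r]=\{1,\dots,r\}$ and $[m:n]=\{m,\dots,n\}$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Limits are taken as $N\to\infty$, and $u=N^{o(1)}$ means $|\log u|=o(\log N)$. The R\'enyi divergence of order $\nu$ is $R_\nu$.

\section{Problem Formulation}
A dataset $\bx$ is a finite multiset of records from a finite universe $\mathcal X$. An analyst submits queries $q_1,\dots,q_k:\mathcal X\to\{0,1\}$, each of which may depend on the earlier answers. The true count for $q_j$ is $n_j=\sum_{x\in\bx}q_j(x)$. The mechanism may use the entire dataset.

\begin{definition}
A \emph{specification} is a finite family $\cS=(S_y)_{y\in\cY}$ of non-empty intervals that are open relative to $[0,1]$ and cover $[0,1]$. It is \emph{non-trivial} if no $S_y$ equals $[0,1]$. The answer $y$ is \emph{valid} for the count $n$ if $n/N\in S_y$. A mechanism has \emph{failure probability} $\beta$ if, for every analyst and every dataset of size at most $N$, all $k$ answers are valid with probability at least $1-\beta$.
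\end{definition}

\begin{example}
For $0\le a<b\le1$, the \emph{threshold specification} $\cS_{a,b}$ consists of $S_0=[0,b)$ and $S_1=(a,1]$. Counts up to $aN$ must be reported as low, and counts of at least $bN$ as high. If $a=0$, an empty category may not be reported as inhabited.
\end{example}

\begin{example}
Let $\operatorname{rad}(\cS)$ be half the length of the longest interval of $\cS$. Replacing a valid answer $y$ by the integer nearest to $N$ times the midpoint of $S_y$ gives a non-negative integer within $\operatorname{rad}(\cS)N+1$ of the true count. This is the bounded support requirement of \cite{sac}. We do not impose their zero bias requirement.
\end{example}

\subsection{Incorporating the Privacy Conditions}
Two datasets are \emph{neighbors} if one is obtained from the other by adding a record.

\begin{definition}
Let $P$ and $Q$ be the laws of the answers on two neighbors. A mechanism is \emph{$(\rho,\omega)$-tCDP} \cite{tcdp} if $R_\nu(P\|Q)\le\nu\rho$ for $1<\nu<\omega$. It is \emph{$(\eps,\delta)$-DP} if $P(A)\le e^\eps Q(A)+\delta$ for all events $A$. In both cases the condition must hold for every analyst and every ordered pair of neighbors, of any size.
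\end{definition}

Given $\cS$, $N$, $\beta$ and a privacy condition, let $k^*$ be the largest $k$ for which such a mechanism exists on every finite universe.

\subsection{A Variational Problem}
Imagine the population divided into $r$ classes of relative sizes $\gamma_1,\dots,\gamma_r$. A query is then described by its vector $p\in[0,1]^r$ of class frequencies, and its count is $N\gamma\cdot p$. We answer $y$ with probability $\psi_y(p)^2$. An adversary distributes its attention among the classes according to weights $\lambda_s$.

\begin{definition}\label{def:C}
Let $\gamma$ be a positive probability vector on $[r]$. A $C^1$ map $\psi:[0,1]^r\to[0,1]^{\cY}$ is \emph{admissible} if $\|\psi\|=1$ and $\psi_y(p)=0$ whenever $\gamma\cdot p\notin S_y$. For a probability vector $\lambda$ on $[r]$, put
\begin{equation}\label{eq:J}
J_\lambda(\psi;p)\doteq4\sum_{s=1}^r\frac{\lambda_s}{\gamma_s^2}\,p_s(1-p_s)\,\|\partial_s\psi(p)\|^2,
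\qquad
\C(\cS)\doteq\sup_{r,\gamma,\lambda}\ \inf_\psi\ \max_p J_\lambda(\psi;p).
\end{equation}
The supremum is over positive $\gamma,\lambda$, and the infimum is over admissible $\psi$.
\end{definition}

The quantity $4\|\partial_s\psi\|^2$ is the Fisher information of the answer about $p_s$. Let $\theta(u)\doteq2\arcsin\sqrt u$. We use three elementary facts.
\begin{enumerate}
\item[\textbf{F1.}] In the coordinates $z_s=\gamma_s\theta(p_s)/\sqrt{\lambda_s}$ we have $J_\lambda=4\sum_s\|\partial\psi/\partial z_s\|^2$. Hence, if $J_\lambda\le c$, then $\psi$ moves at speed at most $\sqrt c/2$ along segments in these coordinates.
\item[\textbf{F2.}] Let $K_\eta(p)=\eta\mathbf 1+(1-2\eta)p$ with $0<\eta<1/2$. Then $J_\lambda(\psi\circ K_\eta;p)\le J_\lambda(\psi;K_\eta p)$, and this holds separately for each term $(s,y)$.
\item[\textbf{F3.}] If $\Delta=|\theta(u)-\theta(v)|$, then $|u-v|=\sin\frac{\theta(u)+\theta(v)}2\sin\frac\Delta2$. Hence $2\arcsin|u-v|\le\Delta\le\pi\sqrt{|u-v|}$, with equality on the left if $u+v=1$.
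\end{enumerate}

\begin{proposition}\label{prop:basic}
If no interval of $\cS$ contains both $a$ and $b$, then $\C(\cS)\ge\pi^2/(\theta(b)-\theta(a))^2$. If $\psi$ is admissible for $r=1$, then $\C(\cS)\le\max\|\psi'\|^2$. In particular, $1\le\C(\cS)<\infty$ for non-trivial $\cS$.
\end{proposition}
\begin{proof}
For the first claim take $r=1$. The unit vectors $\psi(a)$ and $\psi(b)$ are orthogonal, so $\psi$ travels at least $\pi/2$ between them, and F1 applies. For the second, use $p\mapsto\psi(\gamma\cdot p)$ and $4p_s(1-p_s)\le1$. An admissible $\psi$ is obtained by normalizing smooth bump functions subordinate to the cover.
\end{proof}

Both halves of our argument need to discard small probabilities smoothly.

\begin{lemma}\label{lem:cut}
Let $\psi:[0,1]^r\to[0,1]^\cY$ be continuous with $\|\psi\|=1$, and let each $\psi_y$ be $C^1$ where it is positive. If $0<2\tau\sqrt{|\cY|}<1$, there is a $C^1$ map $\tilde\psi\ge0$ with $\|\tilde\psi\|=1$ such that $\tilde\psi_y=0$ wherever $\psi_y\le\tau$, and
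\begin{align}
\|\partial_s\tilde\psi\|^2&\le\big(1-2\tau\sqrt{|\cY|}\big)^{-2}\sum_{y:\,\psi_y>\tau}(\partial_s\psi_y)^2,\label{eq:cut}\\
|\partial_s\tilde\psi_y|&\le A\,\tilde\psi_y\,(1+\log^2\tilde\psi_y)\quad\text{for some constant }A.\label{eq:flat}
\end{align}
\end{lemma}
\begin{proof}
Put $\chi(v)=0$ for $v\le\tau$. For $\tau<v\le1$ put $\chi(v)=(v-\tau)e^{-z}$, where $z=\tau/(v-\tau)$. Then $\chi$ is smooth and $v-2\tau\le\chi(v)\le v$. For $v>\tau$ we have $\chi'=(1+z)e^{-z}\le1$, $\chi'/\chi=z(1+z)/\tau$ and $z\le\log(1/\chi)$. Apply $\chi$ to each coordinate and set $\tilde\psi=\chi(\psi)/\|\chi(\psi)\|$. The denominator is at least $1-2\tau\sqrt{|\cY|}$, which gives \eqref{eq:cut}. Since $\partial_s\psi_y$ is bounded on the compact set $\{\psi_y\ge\tau\}$, the formula for $\chi'/\chi$ gives \eqref{eq:flat}.
\end{proof}

\section{Exact Solution for Large $N$}
Throughout this section, $\cS$ is a fixed non-trivial specification and $\C=\C(\cS)$. We first bound the privacy cost of $k$ answers from below, and then construct a mechanism that meets the bound.

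\subsection{Lower Bounds on the Privacy Cost}
Let $X$ be a Bernoulli$(u)$ bit, and let $Y$ have conditional laws $V^0$ and $V^1$. The second derivative of $v\log v$ is $1/v$, so
\begin{equation}\label{eq:mi}
I(X;Y)\ge\frac{u(1-u)}2\sum_y\frac{(V^1_y-V^0_y)^2}{\max\{V^0_y,V^1_y\}} .
\end{equation}

Take $\mathcal X=\{0,1\}^k$ and the non-adaptive queries $q_j(x)=x_j$. Following \cite{su}, we allow repeated records. For an integer $g=N^{o(1)}$, put $M=\lceil N/g\rceil$. Given rows $X_1,\dots,X_M\in\{0,1\}^k$, form a dataset of size exactly $N$ from $g$ copies of each row, using fewer copies of the last row if necessary. Let $Y=(Y_1,\dots,Y_k)$ be the answers.

\begin{lemma}\label{lem:converse}
Suppose that a mechanism has failure probability $\beta=o(1)$, and that $I(X_i;Y)\le\iota$ for every $i$ whenever the rows are independent. Then $\liminf2\iota M^2/k\ge\C$.
\end{lemma}
\begin{proof}
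We may assume that $\beta>0$ and, passing to a subsequence, that $2\iota M^2/k\to c<\infty$. Fix $r$ and positive $\gamma,\lambda$. Divide the rows into classes of sizes $M_s=(\gamma_s+o(1))M$.

Call $y$ \emph{wrong} for a column $\xi\in\{0,1\}^M$ with mean $\bar\xi$ if either $\operatorname{dist}(\bar\xi,S_y)>1/M$, or $\bar\xi\in\{0,1\}\setminus S_y$. The true count satisfies $|n/N-\bar\xi|\le1/M$, and $n/N=\bar\xi$ for constant columns. Thus a wrong answer is invalid.

Let $\mathcal W$ be the compact convex set of channels from $\{0,1\}^M$ to $\cY$ that are invariant under permutations within classes. Feed $W\in\mathcal W$ with independent bits having mean $p_s$ in class $s$. Let $I_s(W,p)$ be the mutual information between the output and one bit of class $s$, and let $e(W,p)$ be the probability of a wrong output. The function
\[
\Phi(W,p)\doteq2M^2\sum_s\lambda_sI_s(W,p)+\beta^{-1/2}e(W,p)
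\]
is continuous and convex in $W$.

Let $\Pi$ be a finitely supported distribution on $[0,1]^r$. Draw $\mathbf p=(p^1,\dots,p^k)$ from $\Pi^k$, and generate column $j$ from $p^j$ as above. Given $\mathbf p$, all entries are independent, so
\[
\iota\ge I(X_i;Y\mid\mathbf p)\ge\sum_jI(X_{ij};Y\mid\mathbf p)\ge\sum_jI(X_{ij};Y_j\mid p^j).
\]
The other columns are independent of $p^j$ and column $j$. Hence $Y_j$ arises from column $j$ through a channel $W_j$ that does not depend on the value of $p^j$. Average the $W_j$ over $j$ and over permutations within classes. By convexity, the resulting $W\in\mathcal W$ satisfies $\E_\Pi\Phi(W,p)\le2\iota M^2/k+\sqrt\beta$. As $\Pi$ was arbitrary, the minimax theorem gives one channel $W_N\in\mathcal W$ with
\begin{equation}\label{eq:pointwise}
\max_p\Phi(W_N,p)\le c+o(1).
\end{equation}

Let $V_N(p)$ be its output law, which is a polynomial in $p$. By symmetry, the two conditional laws given a bit of class $s$ differ by $\partial_sV_N/M_s$. From \eqref{eq:mi} and \eqref{eq:pointwise} we obtain, for every $p$,
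\begin{equation}\label{eq:almost}
\sum_s\frac{\lambda_s}{\gamma_s^2}\,p_s(1-p_s)\sum_y\frac{(\partial_sV_{N,y})^2}{\min\{1,\,V_{N,y}+|\partial_sV_{N,y}|/M_s\}}\le c+o(1).
\end{equation}
In particular, $|\partial_sV_{N,y}|=O(1/\sqrt{p_s(1-p_s)})$. The functions $V_N$ are therefore equicontinuous, and a subsequence converges uniformly to a continuous $V$.

By \eqref{eq:pointwise}, $e(W_N,p)\to0$. The law of large numbers shows that $V_y(p)=0$ when $\gamma\cdot p$ is outside the closure of $S_y$. By continuity, the same is true when $\gamma\cdot p$ is an endpoint of $S_y$ in $(0,1)$. It is also true when $\gamma\cdot p\in\{0,1\}\setminus S_y$, since the column is then constant. So $V_y(p)=0$ whenever $\gamma\cdot p\notin S_y$.

Fix a small $\tau>0$. For a sufficiently small fixed $\eta$ and all large $N$ in the subsequence, the map $\psi=\sqrt{V_N\circ K_\eta}$ satisfies $\psi_y(p)\le\tau$ whenever $\gamma\cdot p\notin S_y$. Lemma~\ref{lem:cut} turns it into an admissible $\tilde\psi$. On the image of $K_\eta$ the derivatives of $V_N$ are bounded uniformly in $N$. There, the denominators in \eqref{eq:almost} are $(1+o(1))V_{N,y}$ wherever $V_{N,y}>\tau^2$. Now \eqref{eq:cut} and F2 give
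\[
\max_pJ_\lambda(\tilde\psi;p)\le(c+o(1))\big(1-2\tau\sqrt{|\cY|}\big)^{-2}.
\]
Letting $\tau\to0$ and taking the supremum over $r,\gamma,\lambda$ yields $\C\le c$.
\end{proof}

\begin{theorem}\label{thm:lb}
Under $(\rho,\omega)$-tCDP with $\omega>1$ and $\beta=o(1)$, we have $k^*\le(1+o(1))2\rho N^2/\C$.
\end{theorem}
\begin{proof}
Take $g=1$. For independent rows, $I(X_i;Y)\le I(X_i;Y\mid X_{-i})$. The right side is at most the expected Kullback--Leibler divergence from the output law with row $i$ to the output law without it. Letting $\nu\downarrow1$ bounds this divergence by $\rho$. Apply Lemma~\ref{lem:converse} with $\iota=\rho$.
\end{proof}

\subsection{Achievability of the Lower Bounds}
Our mechanism will ignore a small fraction of the records. We therefore need channels with a safety margin that does not depend on the classes.

\begin{lemma}\label{lem:margin}
For every $c>\C$ there is $\sigma\in(0,1)$ with the following property. For all $r$, all positive $\gamma$ and all $\lambda$, possibly with zero entries, there is an admissible $\psi$ that satisfies \eqref{eq:flat}, has $\max_pJ_\lambda(\psi;p)\le c$, and has $\psi_y(p)=0$ whenever $\gamma\cdot p$ is within $\sigma$ of a point of $[0,1]\setminus S_y$.
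\end{lemma}
\begin{proof}
Choose $c_0>\C$ and small $\eta,\tau>0$ with $c_0\le c(1-\eta)(1-2\tau\sqrt{|\cY|})^2$. Take an admissible $\psi$ whose cost for the weights $(1-\eta)\lambda+\eta\gamma$ is at most $c_0$. Then $J_\lambda\le c_0/(1-\eta)$ and $J_\gamma\le c_0/\eta$.

Suppose that $u\in[0,1]\setminus S_y$ and $|u-\gamma\cdot p|\le\sigma$. Moving all coordinates of $p$ in the same direction, we reach a point $p'$ with $\gamma\cdot p'=u$ and $\sum_s\gamma_s|p_s-p_s'|\le\sigma$. By F3, $\sum_s\gamma_s(\theta(p_s)-\theta(p'_s))^2\le\pi^2\sigma$. Since $\psi_y(p')=0$, F1 with weights $\gamma$ gives $\psi_y(p)\le\frac\pi2\sqrt{c_0\sigma/\eta}$. This equals $\tau$ for $\sigma=4\eta\tau^2/(\pi^2c_0)$. Apply Lemma~\ref{lem:cut}.
\end{proof}

Assume from now on that $\rho=N^{o(1)}$ and $1<\omega=N^{o(1)}$. We fix the following constants, in this order and independently of $N$.
\begin{itemize}
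\item Choose $c>\C$ and $\eta\in(0,1)$. Put $c_1=(1+\eta)c$, take $\sigma$ from Lemma~\ref{lem:margin}, and choose an integer $L\ge8c_1/(\eta\sigma)$.
\item A \emph{profile} is a set of retained classes $s\in[L]$ with sizes $\gamma_s\ge L^{-2}$ that are multiples of $L^{-3}$ and sum to less than one. A dummy class $0$ receives the remaining size. We set $\lambda_s$ proportional to $s\gamma_s$, or $\lambda_0=1$ if no class is retained. For each of the finitely many profiles, fix a map $\psi$ from Lemma~\ref{lem:margin}.
\item Let $B\ge c_1$ bound $4\|\partial_s\psi\|^2/\gamma_s^2$ for all these maps. Choose an integer $T\ge2B^2/(\eta^2\sigma)$.
\end{itemize}
The mechanism answers $k=Tm$ queries in $T$ phases of length
\begin{equation}\label{eq:m}
m=\left\lfloor\frac{2\rho N^2}{T(1+\eta)(c_1+4\eta)}\right\rfloor=N^{2+o(1)}.
\end{equation}
To \emph{measure} a number means to publish it with fresh Gaussian noise of standard deviation $N^{-1/4}$.

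\begin{definition}[The mechanism]\label{def:mech}
Every $x\in\mathcal X$ starts with balance $E_0(x)=0$. Phase $t$ has the following steps.
\begin{enumerate}
\item A record $x$ is \emph{retired} if $E_{t-1}(x)\ge2\eta$. Otherwise it is \emph{active}, with weight $v(x)=\min\{1,\max\{0,E_{t-1}(x)/\eta\}\}$ and class $\max\{1,\lceil Lv(x)\rceil\}$. Let $N_s$ be the number of records of $\bx$ in class $s$.
\item Measure each $N_s/N$, round down to a multiple of $L^{-3}$, and subtract $L^{-3}$ to obtain $\gamma_s$. Retain the classes with $\gamma_s\ge L^{-2}$, unless their sizes sum to one or more, in which case retain none. This selects a profile and its map $\psi$.
\item For each query $q_j$ of the phase, put $p_0=0$ and, for each retained class,
\[
p_s=\frac{\sum_{x\in\bx\text{ in class }s}q_j(x)}{\max\{N_s,\gamma_sN\}} .
\]
Answer $y$ with probability $(1-\zeta)\psi_y(p)^2+\zeta/|\cY|$, where $\zeta=e^{-N^{1/5}}$. Then toss a fresh public coin and, with probability $1/N$, \emph{audit} the query by measuring the coordinates of $p$. Audits beyond the first $\lfloor2k/N\rfloor$ of the whole run are skipped.
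\item The \emph{charge} of query $j$ to a record $x\in\mathcal X$ in a retained class $s$ is
\begin{equation}\label{eq:charge}
w_j(x)=4\gamma_s^{-2}\,(q_j(x)-p_s)^2\,\|\partial_s\psi(p)\|^2 .
\end{equation}
All other records have charge zero. For an audited query, define $\hat w_j(x)$ in the same way from the measured vector, projected onto the cube. With sums over the phase, put
\[
u_t(x)=\frac1m\sum_jw_j(x),\qquad\hat u_t(x)=\min\Big\{B,\ \frac Nm\sum_{j\text{ audited}}\hat w_j(x)\Big\}.
\]
Set $E_t(x)=E_{t-1}(x)+(\hat u_t(x)-c_1)/T$ for active $x$, and $E_t(x)=E_{t-1}(x)$ for retired $x$.
\end{enumerate}
\end{definition}

We include all coins and measurements in the transcript. The balance and class of a record are then functions of that record and the transcript alone. A balance never exceeds $2\eta+B/T\le3\eta$, so every transcript satisfies
\begin{equation}\label{eq:budget}
\frac1T\sum_t\hat u_t(x)\le c_1+3\eta\qquad\text{for all }x\in\mathcal X .
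\end{equation}
The next lemma shows that the estimated charges are close to the true ones. It allows slightly biased measurements, as these occur in the privacy proof.

\begin{lemma}\label{lem:audit}
Fix a dataset $\bx$ and a record $x\in\mathcal X$. Consider any law on transcripts under which, given the past, each coin is Bernoulli$(1/N)$ and each measurement is Gaussian with standard deviation $N^{-1/4}$ and mean within $N^{-1/2}$ of its true value on $\bx$. With probability at least $1-e^{-N^{1/5}}$, every measurement is within $N^{-1/8}$ of its true value and $\max_t|\hat u_t(x)-u_t(x)|=o(1)$. These bounds hold for large $N$, uniformly in $\bx$, $x$ and the analyst.
\end{lemma}
\begin{proof}
There are polynomially many measurements, and each is inaccurate with probability at most $2e^{-N^{1/4}/3}$. By the Chernoff bound, some audit is skipped with probability at most $e^{-k/(3N)}$. Let $\xi_j$ be the coin of query $j$. The charge $w_j(x)\in[0,B]$ is determined before $\xi_j$ is tossed. Within a phase, $\sum_j(\xi_j-1/N)w_j(x)$ is thus a martingale with increments at most $B$ and predictable variance at most $B^2m/N$. By Freedman's inequality, its absolute value exceeds $N^{-1/4}m/N$ with probability at most $\exp(-N^{1/2-o(1)})$. Finally, \eqref{eq:charge} is uniformly continuous in $p$, so replacing $w_j$ by $\hat w_j$ changes each of the at most $2Tm/N$ audited terms by $o(1)$. The cap at $B$ does not increase the error, because $u_t(x)\le B$.
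\end{proof}

Call the event of Lemma~\ref{lem:audit} \emph{good for $x$}. On this event, the numbers computed in Step 2 satisfy
\begin{equation}\label{eq:sizes}
0<N_s/N-\gamma_s\le3L^{-3},\qquad s\in[L].
\end{equation}

\begin{lemma}\label{lem:privacy}
For large $N$, the mechanism is $(\rho,\omega)$-tCDP.
\end{lemma}
\begin{proof}
Fix the analyst's coins. Let $P$ and $Q$ be the transcript laws on $\bx$ and on $\bx$ with $x$ added, in either order. Let $1+\eta\le\nu\le\max\{2,\omega\}$. For each step of the transcript, consider the R\'enyi divergence of order $\nu$ between the two conditional laws given the same past. Let $\Sigma$ be the sum of these divergences along the transcript.

Given the past, adding $x$ changes at most one class size and at most one coordinate $p_s$ of each query. We always have $|p'_s-p_s|\le1/(\gamma_sN)=O(1/N)$. There are at most $N^{1+o(1)}$ measurements, and each contributes $O(\nu N^{-3/2})$ to $\Sigma$. Their total contribution is $o(\nu\rho)$. The coins contribute nothing.

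Now consider an answer. By \eqref{eq:flat}, the logarithm of each answer probability has partial derivatives of size $O(\log^2(1/\zeta))=O(N^{2/5})$, as one sees by treating $\psi_y\ge\zeta$ and $\psi_y<\zeta$ separately. Each likelihood ratio $h$ is therefore $1+O(N^{-3/5})$. Since $\nu=N^{o(1)}$, Taylor's theorem gives
\[
h^\nu-1-\nu(h-1)\le(2+o(1))\,\nu(\nu-1)(\sqrt h-1)^2 .
\]
Mixing with the uniform distribution does not increase the Hellinger distance. Hence this answer contributes at most $(2+o(1))\nu\|\psi(p')-\psi(p)\|^2$. In particular, $\Sigma=O(\nu\rho)$ on every transcript.

On a transcript that is good for $x$, \eqref{eq:sizes} gives $N_s\ge\gamma_sN$, and so $p_s'-p_s=(q_j(x)-p_s)/(N_s+1)$. Answer $j$ then contributes at most $\nu(w_j(x)+o(1))/(2N^2)$. By \eqref{eq:budget} and Lemma~\ref{lem:audit},
\[
\Sigma\le\nu\rho_1,\qquad\rho_1\doteq\frac{k(c_1+3\eta)}{2N^2}+o(\rho).
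\]

Let $\tilde P$ be the law whose conditional density at each step is proportional to the product of the $\nu$th power of that of $P$ and the $(1-\nu)$th power of that of $Q$. Multiplying the normalizing factors shows that
\[
e^{(\nu-1)R_\nu(P\|Q)}=\E_{\tilde P}\,e^{(\nu-1)\Sigma}.
\]
Under $\tilde P$ the coins keep their law, and each measurement is Gaussian with the same variance and a bias of $O(\nu/N)$. So Lemma~\ref{lem:audit} applies to $\tilde P$, and the right side is at most $e^{(\nu-1)\nu\rho_1}+\exp(-N^{1/5}+N^{o(1)})$. Together with \eqref{eq:m} and $\nu-1\ge\eta$, this gives $R_\nu(P\|Q)\le\nu\rho/(1+\eta)$ for large $N$. For $1<\nu<1+\eta$, monotonicity in the order gives $R_\nu\le R_{1+\eta}\le\rho$.
\end{proof}

It remains to show that few records retire. This is where the weights $\lambda$ are used.

\begin{lemma}\label{lem:valid}
For large $N$, the mechanism has failure probability $e^{-N^{1/6}}$.
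\end{lemma}
\begin{proof}
Let $|\bx|\le N$. Except with probability $(N+k+1)e^{-N^{1/5}}$, all measurements are accurate, the transcript is good for every $x\in\bx$, and every answer $y$ has $\psi_y(p)>0$. Assume that this happens. By \eqref{eq:sizes}, all classes with $\gamma_s\ge L^{-2}$ are retained. For these classes, $\gamma_sN\le N_s\le(1+\eta)\gamma_sN$, and $p_s$ is the exact class mean. Consequently the sum of $(q_j(x)-p_s)^2$ over the class is $N_sp_s(1-p_s)$.

A record in class $s$ has $v(x)\le s/L\le v(x)+1/L$. Summing over the active records of $\bx$ and using $J_\lambda\le c$, we obtain for every query
\begin{align}
\sum_xv(x)w_j(x)&\le(1+\eta)N\sum_s\frac{s\gamma_s}L\cdot\frac{4p_s(1-p_s)\|\partial_s\psi(p)\|^2}{\gamma_s^2}\nonumber\\
&\le c_1N\sum_s\frac{s\gamma_s}L\le c_1\sum_xv(x)+\frac{c_1N}L,\label{eq:fair}
\end{align}
where $s$ runs over the retained classes.

Let $H(e)=\int_0^e\min\{1,\max\{0,z/\eta\}\}\,dz$. This function is non-negative, its derivative is $1/\eta$-Lipschitz, and $H'(E_{t-1}(x))=v(x)$. Average \eqref{eq:fair} over phase $t$ and replace $u_t$ by $\hat u_t$. Since $|\hat u_t-c_1|\le B$, Taylor's theorem gives
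\[
\sum_{x\in\bx}\big[H(E_t(x))-H(E_{t-1}(x))\big]\le\frac NT\Big(\frac{c_1}L+o(1)\Big)+\frac{NB^2}{2\eta T^2}.
\]
Initially every record has $H=0$, and a retired record has $H\ge\eta$. Summing over phases, the number of retired records never exceeds
\[
N\Big(\frac{c_1}{\eta L}+\frac{B^2}{2\eta^2T}+o(1)\Big)\le\Big(\frac\sigma2+o(1)\Big)N .
\]
By \eqref{eq:sizes}, omitted classes and rounded class sizes contribute at most $L(L^{-2}+3L^{-3})\le\sigma/4$ to $|n_j/N-\gamma\cdot p|$. Hence $|n_j/N-\gamma\cdot p|\le\sigma$ for every query. By Lemma~\ref{lem:margin}, every answer is valid.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix a non-trivial specification $\cS$. Let $\rho=N^{o(1)}$, $1<\omega=N^{o(1)}$ and $e^{-N^{1/6}}\le\beta=o(1)$. Under $(\rho,\omega)$-tCDP with add/remove neighbors,
\[
k^*=(1+o(1))\,\frac{2\rho N^2}{\C(\cS)} .
\]
The same formula holds if the queries are required to be non-adaptive.
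\end{theorem}
\begin{proof}
Theorem~\ref{thm:lb} gives the upper bound with non-adaptive queries. For the lower bound, use Lemmas~\ref{lem:privacy} and \ref{lem:valid} and let $c\downarrow\C$ and $\eta\downarrow0$ in \eqref{eq:m}.
\end{proof}

Under approximate DP the failure event can be removed altogether.

\begin{theorem}\label{thm:adp}
Fix a non-trivial $\cS$. Let $\eps=N^{o(1)}$, and let $\ell\doteq\log(1/\delta)$ satisfy $3\log N\le\ell=N^{o(1)}$. Put $g=1+\lfloor(\ell-3\log N)/\eps\rfloor$. Under $(\eps,\delta)$-DP with add/remove neighbors and $0\le\beta=o(1)$,
\[
(1-o(1))\big(\sqrt{\ell+\eps}-\sqrt\ell\big)^2\le\frac{\C(\cS)\,k^*}{2N^2}\le(1+o(1))\,\frac\eps g .
\]
If $\ell=o(\eps)$, then \eqref{eq:main} holds with $\rho=\eps$. If $\eps+\log N=o(\ell)$, the two bounds are asymptotic to $\eps^2/(4\ell)$ and $\eps^2/\ell$.
\end{theorem}
\begin{proof}
The bound $R_\nu\le\nu\rho$ implies $(\nu\rho+\ell'/(\nu-1),e^{-\ell'})$-DP \cite{mironov}. Take $\ell'=\ell+\log2$, $\rho=(\sqrt{\ell'+\eps}-\sqrt{\ell'})^2$, $\nu=1+\sqrt{\ell'/\rho}$ and $\omega=2\nu$. Our mechanism is then $(\eps,\delta/2)$-DP. On datasets of size at most $N$, replace every invalid answer by a valid one. This changes the output law by at most $e^{-N^{1/6}}$ in total variation. It therefore adds at most $(1+e^\eps)e^{-N^{1/6}}\le\delta/2$ to the second privacy parameter, which proves the lower bound.

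For the upper bound we may discard queries and assume $k\le N^{2+o(1)}$. By group privacy, removing all copies of row $i$ satisfies the DP inequality with parameters $g\eps$ and $\delta'=gN^{-3}\ge ge^{(g-1)\eps}\delta$. The output law can thus be written as $(1-\delta')P'+\delta'P''$, where $(1-\delta')P'$ is at most $e^{g\eps}$ times the law without row $i$. A row has entropy at most $k$, so convexity of mutual information in the channel gives
\[
I(X_i;Y\mid X_{-i})\le(1-\delta')\big(g\eps-\log(1-\delta')\big)+\delta'k\le(1+o(1))\,g\eps .
\]
Apply Lemma~\ref{lem:converse} with $M=\lceil N/g\rceil$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is false for $\omega=\infty$. Given $N$ copies of a uniformly random record, valid answers for $\cS_{0,1}$ reproduce that record. Untruncated concentrated DP bounds the information released by $\rho N^2$ \cite{bs}, so $k\le(1+o(1))\rho N^2/\log2$. This is less than $2\rho N^2$, and we show next that $\C(\cS_{0,1})=1$.
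\end{remark}

\section{Explicit Solutions}
\subsection{Threshold Queries}
Let $d$ be the largest convex function on $[0,1]^2$ that lies below $(u,v)\mapsto|\theta(u)-\theta(v)|$. In other words, $d$ is the convex envelope of the Fisher--Rao distance between two Bernoulli distributions.

\begin{theorem}\label{thm:threshold}
For $0\le a<b\le1$ we have $\C(\cS_{a,b})=\pi^2/d(a,b)^2$. If $a+b=1$, then $d(a,b)=2\arcsin(b-a)$. If $b\le b_0$, then $d(0,b)=\kappa b$, where $\kappa=\min_{0<u\le1}\theta(u)/u=2.760\ldots$ and $b_0=0.844\ldots$ is the minimizer.
\end{theorem}
\begin{proof}
Fix $\gamma,\lambda$ and use the coordinates of F1. Writing $\psi=(\cos\frac h2,\sin\frac h2)$ with $0\le h\le\pi$ gives $J_\lambda=\|\nabla_zh\|^2$. Admissibility requires $h=0$ on $A_0=\{\gamma\cdot p\le a\}$ and $h=\pi$ on $A_1=\{\gamma\cdot p\ge b\}$. If $\Delta$ is the distance between these sets, then $\max J_\lambda\ge\pi^2/\Delta^2$.

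Conversely, for small $\eta>0$ consider on $\mathbb R^r$ the function
\[
h(z)=\pi\min\Big\{1,\ \frac{\max\{0,\operatorname{dist}(z,A_0)-\eta\}}{\Delta-2\eta}\Big\}.
\]
Mollify it at radius $\eta/2$, and compose with a map $K_{\eta'}$ that moves $z$ by less than $\eta/2$. The result is smooth in $p$ on the closed cube and is admissible. By F2, its cost is at most $\pi^2/(\Delta-2\eta)^2$. So the infimum in \eqref{eq:J} equals $\pi^2/\Delta^2$.

Every segment from $A_0$ to $A_1$ meets both level sets $\gamma\cdot p=a$ and $\gamma\cdot p=b$. Hence $\Delta^2$ is the minimum of $\sum_s\gamma_s^2(\theta(p_s)-\theta(p'_s))^2/\lambda_s$ subject to $\gamma\cdot p=a$ and $\gamma\cdot p'=b$. By Cauchy--Schwarz, the infimum of this sum over $\lambda$ is $(\sum_s\gamma_s|\theta(p_s)-\theta(p'_s)|)^2$. Taking the infimum over $r,\gamma,p,p'$ gives $d(a,b)^2$.

By F3, the convex function $2\arcsin|u-v|$ lies below $|\theta(u)-\theta(v)|$ and agrees with it when $u+v=1$. This proves the first special case. If $a=0$, then $p=0$ and $\sum_s\gamma_s\theta(p'_s)\ge\kappa b$. Equality holds when a class of size $b/b_0$ has $p'_s=b_0$ and the rest of the population has $p'_s=0$.
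\end{proof}

When $a=0$ and $b<b_0$, we have $d(0,b)<\theta(b)$. Thus a single class does not suffice in Definition~\ref{def:C}.

We now compare with mechanisms whose output law depends only on the true counts and the size of the dataset. We call these \emph{count-only} mechanisms. They include all additive noise, however correlated, and the count-dependent noise of \cite{sac}.

\begin{proposition}\label{prop:count}
A count-only $(\rho,\omega)$-tCDP mechanism for $\cS_{a,b}$ with $\omega>1$ and $\beta=o(1)$ answers at most $(1+o(1))\,2\rho N^2\cdot4(b-a)^2/\pi^2$ queries.
\end{proposition}
\begin{proof}
We may assume $\rho/k=O(N^{-2})$. Put $n_0=\lfloor aN\rfloor$ and $n_1=\lceil bN\rceil$. Choose $k$ independent counts uniformly from $[n_0:n_1-1]$, realize them by $N-1$ records of $\{0,1\}^k$, and add one uniformly random record. Let $f_n$ be the probability of answering $1$ to a query whose final count is $n$, averaged over the queries. Let $I_n$ be the information between a fair bit and an answer whose mean is $f_n$ or $f_{n+1}$ according to that bit. Since the mechanism sees only the final counts, the chain rule and convexity, used as in Lemma~\ref{lem:converse}, give
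\[
\frac1{n_1-n_0}\sum_{n=n_0}^{n_1-1}I_n\le\frac\rho k .
\]
By \eqref{eq:mi}, $\max_n|f_{n+1}-f_n|=o(1)$. Fix a small $\tau>0$, and let $\theta_n$ be the value of $\theta$ at $f_n$ clipped to $[\tau,1-\tau]$. As $\theta'(u)^2=1/u+1/(1-u)$, \eqref{eq:mi} also gives $8I_n\ge(1-o(1))(\theta_{n+1}-\theta_n)^2$. Validity requires $f_{n_0}\le\beta$ and $f_{n_1}\ge1-\beta$. By Cauchy--Schwarz,
\[
\frac{8\rho}k\ge(1-o(1))\,\frac{(\pi-2\theta(\tau))^2}{(n_1-n_0)^2}.
\]
Let $\tau\to0$.
\end{proof}

Since $d(a,b)\ge2\arcsin(b-a)>2(b-a)$, count-only mechanisms fall short of Theorem~\ref{thm:main} for every pair of thresholds.

\subsection{Bounded Error}
Let $D^*$ be the least $D$ for which a private mechanism can return $k$ integers in $[0:N]$ that are all within $D$ of the true counts with probability at least $1-\beta$. As before, this must hold for every universe, every analyst and every dataset of size at most $N$. Define
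\[
\alpha^*(c)\doteq\inf\{\operatorname{rad}(\cS):\C(\cS)\le c\}.
\]
Trivial specifications have $\C=0$, so $\alpha^*(c)\le1/2$.

\begin{theorem}\label{thm:error}
Let $\rho,\omega,\beta$ be as in Theorem~\ref{thm:main}, and let $2\rho N^2/k\to c\in(0,\infty)$. Then $D^*/N\to\alpha^*(c)$. For $c\le1$ we have $\alpha^*(c)=1/2$. For $c>1$,
\begin{equation}\label{eq:sandwich}
\max\Big\{\frac12\sin\frac\pi{2\sqrt c},\ \frac\pi{2(\sqrt c+\pi)}\Big\}\le\alpha^*(c)\le\min\Big\{\frac14\Big(1+\sin\frac\pi{2\sqrt c}\Big),\ \frac\pi{2\sqrt c}\Big\}<\frac12 .
\end{equation}
The same holds under $(\eps,\delta)$-DP with $\beta=0$ and $\rho$ replaced by $\eps$, provided that $\eps=N^{o(1)}$ and $3\log N\le\log(1/\delta)=o(\eps)$.
\end{theorem}
\begin{proof}
Suppose that $D^*\le\alpha N$ along a subsequence. Rounding the answers to a fixed fine grid produces valid answers for a specification of radius at most $\alpha+\eta$. Its constant is at most $c$ by Theorem~\ref{thm:main}. Hence $\liminf D^*/N\ge\alpha^*(c)$. Conversely, let $\C(\cS)\le c$ and put $N'=\lceil(1+\eta)N\rceil$. By Theorem~\ref{thm:main} with size bound $N'$, all $k$ queries can be answered. Rounding midpoints and clipping to $[0:N]$ gives $D^*\le\operatorname{rad}(\cS)N'+1$. Letting $\eta\to0$ proves convergence. For $(\eps,\delta)$-DP, use Theorem~\ref{thm:adp} in the same way.

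For the lower estimates, let $\alpha=\operatorname{rad}(\cS)<1/2$ and $\C(\cS)\le c$. No interval contains both points $\frac12\pm\alpha$, so Proposition~\ref{prop:basic} gives $2\sqrt c\arcsin(2\alpha)\ge\pi$. This forces $c>1$ and proves the first estimate. Next, take $r=1$ and an admissible $\psi$ of cost at most $c'$, where $c'>c$. Let $w^2=\alpha/2$ and $f(u)=\cos(\pi(u-\frac12)/(2w))$ on $|u-\frac12|\le w$. Each $f\psi_y$ vanishes outside, and at the ends of, an interval of length at most $2\alpha$. Apply Wirtinger's inequality to each and sum over $y$, using $\|\psi\|=1$:
\[
\frac{\pi^2}{4\alpha^2}\int f^2\le\int\big(f'^2+f^2\|\psi'\|^2\big)\le\Big(\frac{\pi^2}{4w^2}+\frac{c'}{1-4w^2}\Big)\int f^2 .
\]
Letting $c'\downarrow c$ gives $\sqrt c\ge\pi(1-2\alpha)/(2\alpha)$, which is the second estimate.

The first upper estimate follows from Theorem~\ref{thm:threshold} applied to $\cS_{1-2\alpha,2\alpha}$. For the second, let $\psi_y(u)=\cos(\pi(u-y)/(2\alpha))$ on $|u-y|<\alpha$ and zero elsewhere, for $y\in\alpha\mathbb Z$. Then $\|\psi\|=1$, and $\|\psi'\|=\pi/(2\alpha)$ away from the grid points. By Lemma~\ref{lem:cut} and Proposition~\ref{prop:basic}, these intervals form a specification with constant at most $\pi^2/(4\alpha^2)$.
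\end{proof}

Any error below $N/2$ distinguishes the count $0$ from the count $N$. By Proposition~\ref{prop:count}, a count-only mechanism therefore needs $c\ge\pi^2/4$ to achieve it, whereas $c>1$ suffices in general.

\section{Numerical Results}
Table~\ref{tab} evaluates Theorem~\ref{thm:threshold} and Proposition~\ref{prop:count}. The entries are limits as $N\to\infty$ under the assumptions of Theorem~\ref{thm:main}, and we make no claim about the speed of convergence. Among these examples, access to the records matters most when a threshold lies at the boundary of the range.

\begin{table}[h]
\centering
\caption{Limiting value of $k/(2\rho N^2)$ for threshold queries.}\label{tab}
\begin{tabular}{c|c|c|c}
$(a,b)$ & Optimal & Count-only upper bound & Ratio\\\hline
$(0,1)$ & $1$ & $0.405$ & $2.47$\\
$(0.1,0.9)$ & $0.348$ & $0.259$ & $1.34$\\
$(0.25,0.75)$ & $0.111$ & $0.101$ & $1.10$\\
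$(0,0.5)$ & $0.193$ & $0.101$ & $1.90$\\
$(0,0.1)$ & $0.00772$ & $0.00405$ & $1.90$
\end{tabular}
\end{table}

For bounded error, \eqref{eq:sandwich} places $\alpha^*(c)$ in $[0.448,0.475]$ at $c=2$, in $[0.353,0.427]$ at $c=4$, and in $[0.119,0.158]$ at $c=100$. The ratio of the two estimates tends to one both as $c\downarrow1$ and as $c\to\infty$.

\section{Conclusion}
Under truncated concentrated DP with add/remove neighbors and subpolynomial parameters, we determined to first order how many count queries a population of size $N$ can support with vanishing failure probability. A fingerprinting argument over unequal classes gives the exact limit. A mechanism that equalizes the privacy losses of the records attains it, even for adaptive queries.

Several questions remain. We do not know whether one class suffices in Definition~\ref{def:C} when computing $\alpha^*(c)$. We have not determined the constant for replacement neighbors. Finally, for $(\eps,\delta)$-DP with fixed $\eps$ and negligible $\delta$, Theorem~\ref{thm:adp} leaves a factor of four in $k$, or equivalently a factor of two in $N$.

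\end{document}
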